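# The Price of Confining Prediction Errors in Networked Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive system-level synthesis keeps a wrong forecast from affecting anything more than $\kappa$ hops from its source. Its known guarantees need actuators that can stop every disturbance at the boundary of a neighborhood, and without them the synthesis problem can be infeasible. We determine what exact confinement of forecasts costs when no such actuators are assumed and physical disturbances are free to spread.

We study uniformly stabilizable linear-quadratic networks with bounded degree, nearest-neighbor couplings and uniformly positive definite costs. The price is the expected regret per node and step, for white disturbances and exact forecasts. On every graph, the largest price over such networks lies between constant multiples of $\theta(2\kappa)$ and $\theta(\kappa)$. Here $\theta(r)$ is the least number of edges per node that must be cut to split the graph into parts of diameter at most $r$. On large grids this gives $\Theta(1/\kappa)$.

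Under uniform controllability, the largest price is $\Theta(1/\kappa^2)$ on large grids of dimension at least two, $O(1/\kappa^2)$ on planar graphs, and exponentially small on chains. For translation-invariant networks on tori it is exponentially small even against worst-case bounded disturbances. The lower bounds hold for nonlinear, centralized controllers. The upper bounds are attained by local linear controllers whose sensitivity to forecast errors does not grow with $\kappa$.

**Keywords:** Networked control systems, untrusted predictions, system level synthesis, graph partitions.

## 1 Introduction

Controllers for power grids and buildings increasingly act on forecasts that are produced locally and are not certified. A forecast can be wrong by any amount, and a controller that acts on it passes the error to other subsystems through the physical couplings. System level synthesis (SLS) [2, 3] is a natural tool for limiting this spread, because it constrains the closed-loop response directly.

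Wu, Yu and Li [1] extended SLS to forecasts. Their framework, PredSLS, writes the trajectory as $\Phi w+\widehat\Phi\widehat w$, where $w$ is the disturbance and $\widehat w$ its forecast, and localizes both maps to $\kappa$ hops. The suboptimality term in their regret bound decays exponentially in $\kappa$.

That analysis assumes that the boundary of every $\kappa$-hop neighborhood is fully actuated. Similar hypotheses underlie other guarantees for exact locality [4, 5], and they are restrictive. Example 1 below is a scalar grid with a square, well-conditioned input matrix. It has no localized $\Phi$ until $\kappa$ is comparable to the side of the grid.

The two maps play different roles, however. Physical disturbances are bounded, and a local stabilizing gain already attenuates them with distance. It is the forecast that is untrusted. Confining $\widehat\Phi$ alone is always feasible, since the controller can ignore the forecasts. What is unclear is how much of their value must be lost:

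> *If no forecast, whatever its content, may influence a state or input more than $\kappa$ hops away, how much performance must be given up, and which properties of the network decide this?*

We answer this for uniformly stabilizable networks of bounded degree with local, well-conditioned costs (Assumption 1). The *price of confinement* is the least expected regret per node and step, for white disturbances and exact forecasts known over the whole horizon.

1. **A characterization on every graph.** The price is at most $C\theta(\kappa)$, where $\theta$ is the partition profile (3). Every graph carries a network whose price is at least $c\,\theta(2\kappa)$ (Theorem 5.1). So the price vanishes uniformly on a family of graphs exactly when the family is hyperfinite. On large grids the sharp rate is $1/\kappa$.

2. **Controllability squares the rate.** For uniformly controllable networks the price is $O(1/\kappa^2)$ on grids and planar graphs. This is sharp on large grids of dimension at least two. On chains and rings the price is exponentially small (Theorem 5.2).

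3. **Worst-case regret.** Translation-invariant networks on tori have an exponentially small locality term in the worst-case dynamic regret, even when disturbances cannot be localized. For heterogeneous stabilizable networks, worst-case regret need not decay with $\kappa$ at all (Theorem 5.3).

In every upper bound, forecast errors add only $C\|\widehat w-w\|^2$, with $C$ independent of $\kappa$. Unlike [1], we do not localize $\Phi$. The polynomial rates are the cost of *exact* confinement, and they disappear if an exponentially small leak is tolerated (Remark 2).

**Table 1.** Locality guarantees for networked linear-quadratic control.

| | Shin et al. [6] | Xu et al. [7] | Wu et al. [1] | Zhou–Matias [5], exact version | This paper |
|---|---|---|---|---|---|
| Forecasts | No | Yes | Yes | No | Yes |
| Exactly confined | Nothing | Nothing | Disturbances, forecasts | Disturbances | Forecasts |
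| Actuation | Stabilizable | Controllable | Boundary actuators | Local deadbeat | Stabilizable |
| Graph | Subexponential | Subexponential | Subexponential | Subexponential | Bounded degree |

### Related Work

**Distributed control of networked systems.** Truncated controllers achieve exponentially small regret with limited communication [6, 7], and similar results hold in networked online optimization [8]. They restrict what each node knows, but the effect of a forecast still travels through the plant.

**System level synthesis.** Zhou and Matias [5] obtain exponential near-optimality of exactly localized responses by truncating the optimal response and repairing the residual with local deadbeat feedback. Our Lemma 2 also truncates and repairs, but no local repair is available to it. See [9] for a recent account of PredSLS and [10] for topology co-design. Inputs that are invisible outside a region are the subject of geometric control [11] and retrofit control [12].

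**Finitely supported solutions.** Counting boundary equations shows that eigenspaces of local operators on amenable graphs are spanned by finitely supported vectors [13, 14, 15]. Theorem 5.1(a) adapts this idea, and Theorem 5.3(a) adapts its Floquet version [16]. We also use polynomial approximation of inverses [17], Kleinberg–Tardos rounding [18], and the link between generic rank and disjoint paths [19, 20]. To our knowledge, the converse on every graph and the rates for controllable networks have no earlier counterpart.

**Notational conventions.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[T]=\{0,\dots,T-1\}$. For a set $U$ of nodes, $\mathbf 1_U$ is restriction to $U$, $\partial U$ is the set of edges leaving $U$, and $\mathcal N^r(U)$ is the set of nodes within distance $r$ of $U$. Diameters are measured in the whole graph. A matrix has *range* $r$ if its blocks vanish between nodes more than $r$ apart. For matrices indexed by sites $(i,t)$, range refers to the distance $\max\{d(i,j),|t-t'|\}$.

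## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be a connected undirected graph with $N$ nodes and maximum degree at most $\Delta$. Node $i$ has a state $x^i_t$ and an input $u^i_t$, each of dimension at most $\bar n$. The dynamics and cost are

$$x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,\qquad J=\sum_{t\in[T]}\big(x_{t+1}^\top Qx_{t+1}+u_t^\top Ru_t\big). \tag{1}$$

Stack the trajectory as $y=(x_{t+1},u_t)_{t\in[T]}$. Then (1) reads $Dy=w$ and $J=y^\top\Lambda y$, where $(Dy)_t=x_{t+1}-Ax_t-Bu_t$ and $\Lambda$ is block diagonal in time. The optimal trajectory in hindsight is linear in $w$. We write it as $y^\star=\Psi w$ and its cost as $J^\star$. By orthogonality,

$$J-J^\star=(y-y^\star)^\top\Lambda\,(y-y^\star). \tag{2}$$

### 2.1 Assumptions

**Assumption 1 (Uniform stabilizability).** The matrices $A,B,Q,R$ have range 1 and norm at most $L$, and $Q,R\succeq\mu I$. Some gain $K'$, not necessarily sparse, satisfies $\|K'\|\le L$ and $\|(A+BK')^t\|\le L\gamma^t$ for all $t\ge0$. Here $\mu>0$ and $\gamma<1$.

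**Assumption 2 (Uniform controllability).** The matrix $[B,AB,\dots,A^{\nu-1}B]$ has full row rank and smallest singular value at least $\mu$.

Assumption 2 is used only where stated. Positive constants $c,C$ may change from line to line. They depend only on $\Delta,\bar n,L,\mu,\gamma$, and on $\nu$ when Assumption 2 is in force. They never depend on $N$, $T$ or $\kappa$.

The *partition profile* of $\mathcal G$ is

$$\theta(r)=\frac1N\min\big\{\text{number of edges joining different parts}\big\}, \tag{3}$$

where the minimum is over partitions of the nodes into parts of diameter at most $r$.

Call $\mathcal G$ *$\sigma$-sparse* if, for every integer $s\ge1$, it has a partition into parts of diameter at most $\sigma s$ such that each ball of radius $s$ meets at most $\sigma$ parts. Cubes show that $d$-dimensional grids are $\sigma$-sparse, with $\sigma$ depending only on $d$. Graphs excluding a fixed minor, including planar graphs, are $\sigma$-sparse with $\sigma$ depending only on that minor [21, 22].

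### 2.2 Problem Statement

A controller is any family of maps $u_t=\pi_t(x_0,\dots,x_t,\widehat w)$, where $\widehat w$ is the forecast for the whole horizon. It may be nonlinear and centralized. Let $y(w,\widehat w)$ be its trajectory, and let $\kappa\ge1$ be an integer.

**Definition 1 (Confinement).** A controller is *$\kappa$-confined* if $y(w,\widehat w)-y(w,\widehat w')$ vanishes outside $\mathcal N^\kappa(j)$ for every $w$, whenever $\widehat w$ and $\widehat w'$ differ only at node $j$.

**Performance benchmark.** Unless stated otherwise, the entries of $w$ are independent uniform signs. The *price of confinement* is

$$\mathcal P(\kappa)=\limsup_{T\to\infty}\ \inf_{\pi\ \kappa\text{-confined}}\ \frac{\mathbb E[J-J^\star]}{NT},\qquad\text{evaluated at }\widehat w=w .$$

For linear controllers this is the excess in the $\mathcal H_2$ objective that PredSLS minimizes.

**Example 1 (A network that cannot be localized).** On the grid $\{0,\dots,\ell-1\}^d$ with $d\ge2$, let

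$$x^i_{t+1}=\tfrac12x_t^{i-e_2}+u_t^i-\tfrac12u_t^{i-e_1}+w^i_t, \tag{4}$$

where terms outside the grid are zero. Then $\|A\|\le\frac12$ and $BB^\top\succeq\frac14I$. Fix all coordinates but the first two, and put $m_t(k)=\sum_{i_1}2^{i_1}x_t^{(i_1,k)}$.

If $u$ vanishes on the face $i_1=\ell-1$, its contribution to $m$ telescopes to zero. An impulse in $w$ then propagates by $m_{t+1}(k)=\frac12m_t(k-1)$ to the last row, whatever the inputs do. So the response to a disturbance at the origin always reaches distance $\ell-1$.

## 3 System-Level Parameterization of Confined Controllers

Call a matrix $\widehat\Phi$ *admissible* if $D\widehat\Phi=0$ and, for each node $j$, its columns indexed by $j$ are supported in $\mathcal N^\kappa(j)$. Call $\Phi$ *causal* if its $u_t$ rows involve only $w_0,\dots,w_{t-1}$.

**Proposition 1 (Linear controllers are optimal).** *For each $T$, the least expected regret of a $\kappa$-confined controller at $\widehat w=w$ equals*

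$$\min\big\{\|\Lambda^{1/2}(\Phi+\widehat\Phi-\Psi)\|_F^2:\ D\Phi=I,\ \Phi\text{ causal},\ \widehat\Phi\text{ admissible}\big\}.$$

This is the program of [1] with the locality constraint on $\Phi$ removed. For our upper bounds, $\Phi$ can come from a static local gain.

**Lemma 1 (Local stabilization).** *Under Assumption 1 there is a gain $K$ of range $\rho\le C$ with $\|K\|\le C$ and $\|(A+BK)^t\|\le Ce^{-ct}$.*

Both statements are proved in Appendix A. Let $\Phi_K$ be the closed-loop map of $K$. An admissible $\widehat\Phi$ is implemented by

$$(\widehat x,\widehat u)=\widehat\Phi\,\widehat w,\qquad u_t=K(x_t-\widehat x_t)+\widehat u_t. \tag{5}$$

Each node reads states within $\rho$ hops and forecasts within $\kappa+\rho$ hops. The trajectory is $y=\Phi_Kw+\widehat\Phi\widehat w$, so the controller is $\kappa$-confined.

The *ideal forecast response* is $\Gamma=\Psi-\Phi_K$. It satisfies $D\Gamma=0$ but is generally not localized. By (2),

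$$J-J^\star\le2L\,\|(\widehat\Phi-\Gamma)w\|^2+2L\,\|\widehat\Phi\|^2\,\|\widehat w-w\|^2. \tag{6}$$

The task is therefore to approximate $\Gamma$ by an admissible matrix of bounded norm.

## 4 Localized Synthesis

**Spatial decomposition.** Take a partition into parts $U$ of diameter at most $\kappa$. Let $\Pi_U$ be the orthogonal projection onto the elements of $\ker D$ supported in $U$, and set

$$\widehat\Phi=\sum_U\Pi_U\,\Gamma\,\mathbf 1_U. \tag{7}$$

An undisturbed trajectory splits along the partition once it vanishes at the cut edges. This costs a bounded number of linear equations per cut edge *per time step*, wherever the actuators are.

**Spatial and temporal decomposition.** Controllability allows a cheaper construction. Effects travel at finite speed, so the response to a short window of forecasts stays away from a distant boundary for a long time. It can then be switched off in $\nu$ steps. Boundary equations are needed only during those steps, that is, *once per window*.

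**Lemma 2 (Repair).** *Under Assumptions 1 and 2 there is an integer $C_1\le C$ with the following property. Let $Z$ be a set of nodes, $I$ an interval of at most $r$ times, and $b\ge C_1r$ an integer. Put $S_b=\{i:d(i,Z)\in\{b,b+1\}\}$.*

*The forecasts supported on $Z\times I$ have a subspace $\mathcal E$ of codimension at most $C|S_b|$, and there is a linear map $Y:\mathcal E\to\ker D$ such that*

$$\|Yf-\Gamma f\|\le Ce^{-cr}\|f\|.$$

*Each $Yf$ is supported on $\mathcal N^b(Z)$ and on times within $C_1r$ of $I$.*

The proof is in Appendix C. We tile space and time by boxes $Z\times I$ and set

$$\widehat\Phi=\sum_{\text{boxes}}Y\,P_{\mathcal E}, \tag{8}$$

where $P_{\mathcal E}$ is the orthogonal projection onto $\mathcal E$. This controller discards a few forecast directions and uses the others almost optimally.

## 5 Performance Analysis

We say that a network *admits accuracy $\eta$ at range $\kappa$* if, for all large $T$, some $\kappa$-confined controller (5) satisfies

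$$\mathbb E[J-J^\star]\le C\big(\eta NT+\mathbb E\|\widehat w-w\|^2\big) \tag{9}$$

for every forecast $\widehat w$, which may depend arbitrarily on $w$. In particular, $\mathcal P(\kappa)\le C\eta$. The networks in our lower bounds depend on $\kappa$, but their constants do not.

### 5.1 Stabilizable Networks

**Theorem 5.1 (The price is the partition profile).** *Let $\mathcal G$ be any connected graph of maximum degree at most $\Delta$.*

*(a) Every network on $\mathcal G$ satisfying Assumption 1 admits accuracy $\theta(\kappa)$ at range $\kappa$.*

*(b) Some network on $\mathcal G$ satisfies Assumption 1 with $\bar n=2\Delta+1$, $L=\mu=1$, $\gamma=\frac12$, and has*

$$\mathcal P(\kappa)\ge\frac{\theta(2\kappa)}{243\,\Delta}.$$

The proof is in Appendix B.

A bounded-degree family of graphs is *hyperfinite* if $\theta(r)\to0$ uniformly over the family [23]. By Theorem 5.1, this is necessary and sufficient for the price to vanish uniformly for every choice of the constants in Assumption 1. Hyperfiniteness is weaker than the subexponential growth assumed in [1]. For example, it holds for finite binary trees. It fails for expanders.

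On a grid of side $\ell\ge2(r+1)$ we have $\theta(r)=\Theta(1/r)$. Cubes give the upper bound, and every axis-parallel line must be cut at least $\ell/(r+1)-1$ times.

### 5.2 Controllable Networks

**Theorem 5.2 (An inverse-square law).**

*(a) Under Assumptions 1 and 2, a network on a $\sigma$-sparse graph admits accuracy $\kappa^{-2}$ at range $\kappa$. The constant also depends on $\sigma$.*

*(b) On the grid of dimension $d\ge2$ and side $\ell\ge4\kappa+2$, some network satisfies Assumptions 1 and 2 with $\bar n=L=2$, $\mu=\gamma=\frac12$, $\nu=1$, and has $\mathcal P(\kappa)\ge c/\kappa^2$.*

*(c) Suppose every sphere of $\mathcal G$ has at most $g$ nodes, as in chains, rings and ladders. Under Assumptions 1 and 2, the network admits accuracy $e^{-c\kappa}$ at range $\kappa$. The constants also depend on $g$.*

The proof is in Appendix C.

### 5.3 Worst-Case Regret

**Theorem 5.3 (Worst-case disturbances).**

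*(a) Let $A,B,Q,R$ be translation invariant on a torus $\mathbb Z_\ell^d$ and satisfy Assumption 1. For every $T$, some $\kappa$-confined controller (5) satisfies*

$$J-J^\star\le C\Big(\|\widehat w-w\|^2+W^2N\big(Te^{-c\kappa}+\kappa\big)\Big)$$

*for all $\widehat w$ and all $w$ with $\|w\|_\infty\le W$.*

*(b) On the planar grid of side $\ell\ge16\kappa$, some network satisfies Assumption 1 with $\bar n=2$, $L=\mu=1$, $\gamma=\frac12$, and has the following property. For all large $T$, every $\kappa$-confined controller has $J-J^\star\ge cNT$ for some $\widehat w=w$ with $\|w\|_\infty\le1$.*

The proof is in Appendix D. Part (a) covers the periodic version of Example 1. Part (b) shows that Theorem 5.1(a) cannot hold without averaging over disturbances.

**Remark 1 (Choosing the range).** The coefficient of the forecast error in (9) does not depend on $\kappa$. In the bound of [1] it grows with the square of the neighborhood size. Consider large grids or tori with $d\ge2$. The range needed to guarantee a price below $\varepsilon^2$ is $\Theta(\varepsilon^{-2})$ for stabilizable networks and $\Theta(\varepsilon^{-1})$ for controllable ones. For translation-invariant networks it is $O(\log(1/\varepsilon))$.

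**Remark 2 (Exactness).** Using the approximant $\Gamma_\kappa$ of Lemma A.1 in (5) gives an exponentially small locality term on every graph. A forecast then leaks beyond $\kappa$ hops by at most $Ce^{-c\kappa}$ times its size. Definition 1 instead protects distant nodes against forecasts of any size.

## 6 Conclusion and Future Directions

Forecasts can be confined exactly, at a vanishing price, in networks where disturbances cannot be localized. Over stabilizable networks, the worst price is set by how well the graph can be partitioned. Controllability improves the rate on grids from $1/\kappa$ to $1/\kappa^2$, and to an exponential rate in one dimension.

Two questions remain open. The first is to find a graph invariant that characterizes the controllable case on every graph. The second is to determine the price when forecasts extend far fewer than $\kappa$ steps ahead.

## Appendix A: Auxiliary Results

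### A.1 Proof of Proposition 1

Every feasible pair is realized by a $\kappa$-confined controller, because past disturbances can be recovered from past states and inputs. Its expected regret is the stated objective, by (2).

Conversely, take a $\kappa$-confined controller. Let $w_a$ be an entry of $w$ at node $j$ and time $\tau$. Let $w^{(j)}$ be $w$ with all entries at node $j$ set to zero. Define

$$\Phi e_a=\mathbb E\big[y(w,w^{(j)})\,w_a\big],\qquad\widehat\Phi e_a=\mathbb E\big[\big(y(w,w)-y(w,w^{(j)})\big)w_a\big].$$

Then $D\Phi=I$, and $\widehat\Phi$ is admissible by Definition 1. For $t\le\tau$, the input $u_t$ in $y(w,w^{(j)})$ is independent of $w_a$, so $\Phi$ is causal. Bessel's inequality for the orthonormal family $(w_a)$ shows that the expectation of (2) is at least the objective. ∎

### A.2 Proof of Lemma 1 and Regularity of $\Gamma$

We also consider $D$ on square-summable sequences over the time axes $\mathbb N$ and $\mathbb Z$. We write $\Gamma_\infty$ for the ideal response on $\mathbb Z$.

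**Lemma A.1.** *Under Assumption 1 the following hold.*

*(i) On the axes $[T]$ and $\mathbb Z$, $\|\Gamma\|\le C$. For each $r$ there is $\Gamma_r$ of range $r$ in space and time with $\|\Gamma-\Gamma_r\|\le Ce^{-cr}$.*

*(ii) On $\mathbb Z$, $\Gamma_r$ is time invariant. The approximants for the two axes agree on forecasts supported more than $r$ steps from both ends of $[T]$.*

*(iii) On $[T]$, a partition with $k$ cut edges satisfies $\sum_U\|\mathbf 1_U\Gamma\mathbf 1_{U^c}\|_F^2\le CkT$.*

*Proof of Lemmas 1 and A.1.* **Step 1: the optimality system.** The map $\Psi$ is a block of $H^{-1}$, where

$$H=\begin{bmatrix}\Lambda&D^\top\\D&0\end{bmatrix}.$$

On each axis, the closed loop of $K'$ is a right inverse $D^+$ of $D$ with $\|D^+\|\le C$. Suppose $H(y,\lambda)=(f,g)$. Then $y'=y-D^+g$ lies in $\ker D$, so $\langle y',\Lambda y\rangle=\langle y',f\rangle$. Hence $\mu\|y'\|\le\|f\|+L\|D^+g\|$. Also $\lambda=(D^+)^\top(f-\Lambda y)$. Since $H$ is self-adjoint, it is invertible and $\|H^{-1}\|\le C$.

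**Step 2: local approximation.** Let $M$ have range at most $C$, with $\|M\|,\|M^{-1}\|\le C$. For a small constant $\alpha$,

$$M^{-1}=\alpha\sum_{p\ge0}(I-\alpha M^\top M)^pM^\top, \tag{10}$$

and the terms decay geometrically. Keep the terms whose factors have ranges adding up to at most $r$. This approximates $M^{-1}$ within $Ce^{-cr}$.

**Step 3: Lemma 1.** Let $K^\star$ be the infinite-horizon LQR gain. On the axis $\mathbb N$, $K^\star\xi$ is the first input of $\Psi w$ for $w=(A\xi,0,0,\dots)$. By Step 2, $K^\star$ is within $Ce^{-cr}$ of a gain $K$ of range $r+1$.

The Riccati solution satisfies $\mu I\preceq P\preceq CI$ and $(A+BK^\star)^\top P(A+BK^\star)\preceq P-\mu I$. For a large constant $r$, the same inequality holds for $K$ with $\mu/2$ in place of $\mu$. This proves Lemma 1. The construction preserves translation invariance.

**Step 4: Lemma A.1.** The map $\Phi_K$ is a block of $F^{-1}$, where $Fy=(Dy,(u_t-Kx_t)_t)$. Lemma 1 gives $\|F^{-1}\|\le C$. Apply Step 2 to $H$ and $F$, with the same $\alpha$ on both axes. This gives (i). It also gives (ii), because the matrices on $[T]$ are compressions of those on $\mathbb Z$.

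For (iii), let $\Sigma$ multiply each part by an independent random sign. For $M\in\{H,F\}$,

$$M^{-1}-\Sigma M^{-1}\Sigma=M^{-1}(\Sigma M\Sigma-M)\,\Sigma M^{-1}\Sigma .$$

The matrix $\Sigma M\Sigma-M$ is supported within bounded distance of the cut edges, so its squared Frobenius norm is at most $CkT$. The expected squared Frobenius norm of the left side is $2\sum_U\|\mathbf 1_UM^{-1}\mathbf 1_{U^c}\|_F^2$. ∎

### A.3 Three Further Lemmas

**Lemma A.2 (Cutting).** *If $Dy=0$ and $y$ vanishes at all times at both endpoints of every edge of $\partial U$, then $D\mathbf 1_Uy=0$.*

*Proof.* Since $A$ and $B$ have range 1, $D\mathbf 1_Uy-\mathbf 1_UDy$ involves only the values of $y$ at those endpoints. ∎

Call an element of $\ker D$ *local* if it is supported in some ball $\mathcal N^\kappa(j)$.

**Lemma A.3 (Inputs that cannot use forecasts).** *Let $Q=R=I$, fix $t$, and let $\|a\|=\|Ba\|=1$. Suppose every local trajectory has $a^\top u_t=0$. Let $w_0,\dots,w_{T-1}$ be independent, centered and finitely valued, with $\mathbb E[w_tw_t^\top]Ba=\lambda Ba$ for some $\lambda>0$. Then every $\kappa$-confined controller satisfies, at $\widehat w=w$,*

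$$\mathbb E\big(a^\top(u_t-u_t^\star)\big)^2\ge\lambda\|D\|^{-4}.$$

*Proof.* Changing one node's forecast changes the trajectory by a local one, so it leaves $a^\top u_t$ unchanged. Setting the forecasts to zero one node at a time shows that $a^\top u_t$ is a function of $w_0,\dots,w_{t-1}$.

Put $b=Ba$. Since $\Psi=D^\top(DD^\top)^{-1}$, we have $u_t^\star=-B^\top[(DD^\top)^{-1}w]_t$. Therefore

$$\mathbb E\big[a^\top(u_t-u_t^\star)\;b^\top w_t\big]=\lambda\,b^\top[(DD^\top)^{-1}]_{tt}\,b\ge\lambda\|D\|^{-2}.$$

Apply the Cauchy–Schwarz inequality with $\mathbb E(b^\top w_t)^2=\lambda$. ∎

**Lemma A.4 (Passing to a finite horizon).** *Let $\widehat\Phi_\infty$ be admissible and time invariant on $\mathbb Z$, with impulse response supported in $[-h,h]$ for some $h\ge\kappa$. Let $\chi$ keep only the forecasts at times $h+1<t<T-h-2$. Then $\widehat\Phi=\widehat\Phi_\infty\chi$ is admissible on $[T]$, and*

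$$\|(\widehat\Phi-\Gamma)w\|\le\|(\widehat\Phi_\infty-\Gamma_\infty)\chi w\|+Ce^{-c\kappa}\|w\|+C\|w-\chi w\|.$$

*Proof.* The retained responses are supported inside $[T]$, which gives admissibility. Lemma A.1(i) and (ii) give $\|(\Gamma-\Gamma_\infty)\chi\|\le Ce^{-ch}$. The bound follows from the triangle inequality. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 Upper Bound

Take an optimal partition in (3), with $k=\theta(\kappa)N$ cut edges. The matrix (7) is admissible and block diagonal, so $\|\widehat\Phi\|\le\|\Gamma\|$. With $\Pi=\sum_U\Pi_U$,

$$\Gamma-\widehat\Phi=(I-\Pi)\Gamma+\sum_U\Pi_U\Gamma\mathbf 1_{U^c}.$$

By Lemma A.2, the range of $\Pi$ contains every element of $\ker D$ that vanishes at the endpoints of the cut edges. So it has codimension at most $4\bar nkT$ in $\ker D$. Since $\Gamma$ maps into $\ker D$, the first term has rank at most $4\bar nkT$ and norm at most $C$.

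The second term has squared Frobenius norm at most $CkT$, by Lemma A.1(iii). Hence $\|\Gamma-\widehat\Phi\|_F^2\le C\theta(\kappa)NT$, and (6) gives (9). ∎

### B.2 Lower Bound

We may assume $\theta(2\kappa)N\ge1$. Call a set of nodes *small* if its diameter is at most $2\kappa$. We place many actuators so that none of them can act within a ball without being seen outside it.

**Step 1: weights.** Maximize $\sum_vp_v$ over $p\ge0$, subject to $p(U)\le|\partial U|$ for all small $U$. The dual program minimizes $\sum_U\lambda_U|\partial U|$ over $\lambda\ge0$, subject to $\sum_{U\ni v}\lambda_U\ge1$ for all $v$.

Given a dual solution, give each $U$ an independent exponential clock of rate $\lambda_U$. Assign each node to the earliest set containing it. This partitions the nodes into small sets.

An edge $e$ is cut only if the earliest set meeting it contains just one endpoint. The sets meeting $e$ have total rate at least 1, so this has probability at most $\sum_{U:\,e\in\partial U}\lambda_U$. Summing over edges and using duality, an optimal $p$ satisfies $\sum_vp_v\ge\theta(2\kappa)N$. Singletons are small, so $p_v\le\Delta$.

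**Step 2: actuator positions.** Root a spanning tree. Repeatedly remove the subtree of a deepest node whose remaining subtree has weight at least 1. This produces disjoint connected clusters with weights in $[1,2\Delta]$ and a remainder of weight below 1. Let $X$ contain one node of each cluster. Then

$$|X|\ge\frac{\theta(2\kappa)N}{3\Delta}.$$

A small set $U$ contains at most $p(U)\le|\partial U|$ whole clusters. Every other cluster meeting $U$ contains its own edge of $\partial U$. Hence

$$|X\cap U|\le2|\partial U|\quad\text{for all small }U. \tag{11}$$

Replace each edge by two arcs in each direction. Every subset of a ball $\mathcal B=\mathcal N^\kappa(j)$ is small. By (11) and the max-flow min-cut theorem, there are arc-disjoint paths, one from each node of $X\cap\mathcal B$, that end outside $\mathcal B$.

**Step 3: the network.** Each $v\in X$ has a scalar input $u^v$ and a scalar state $s^v$. Each arc $f$ has a scalar state $q^f$, stored at its head. Omitting disturbances, for an arc $f$ with tail $v$,

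$$s^v_{t+1}=u^v_t,\qquad q^f_{t+1}=\alpha_{f,v}\,s^v_t+\sum_{f'\text{ with head }v}\alpha_{f,f'}\,q^{f'}_t,$$

where $s^v$ is absent for $v\notin X$. Take $Q=R=I$.

For a ball $\mathcal B$, consider the square transfer matrix from the inputs in $X\cap\mathcal B$ to the last arcs of their paths. Its determinant is rational in $(z,\alpha)$. If $\alpha$ equals 1 along the paths and 0 elsewhere, the matrix is diagonal with pure delays. So the determinant is not identically zero.

Thus, for almost every $\alpha$, these matrices are invertible over $\mathbb R(z)$ for all balls at once. Fix such an $\alpha$, small enough that $\|A\|\le\frac12$. Assumption 1 holds with $K'=0$, and $\|D\|\le3$.

**Step 4: regret.** The inverse transfer matrices have poles of finite order at infinity. In a trajectory supported in $\mathcal B$, the states of the last arcs vanish up to time $T$. So there is $\tau$, independent of $T$, such that every local trajectory has $u_t=0$ for $t<T-\tau$.

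Apply Lemma A.3 with $\lambda=1$ to each input and each such $t$. By (2), $\mathbb E[J-J^\star]\ge|X|(T-\tau)/81$. Together with the bound on $|X|$, this proves (b). ∎

## Appendix C: Proof of Theorem 5.2

### C.1 Proof of Lemma 2

For $f$ supported on $Z\times I$, put $y^0=\Gamma_rf$ and $g=Dy^0=D(\Gamma_r-\Gamma)f$. Then $\|g\|\le Ce^{-cr}\|f\|$, and $g$ is supported within distance $r+1$ of $Z\times I$. In particular, $g_t=0$ for $t\ge t_1:=\max I+r+2$.

Construct a solution of $Dy^1=g$ as follows. Before time $t_1$, use the feedback $u_t=Kx_t$. From time $t_1$, use the minimum-norm input that steers the state to zero in $\nu$ steps. Use zero input afterwards, and discard anything beyond the horizon. Then $y^1$ is linear in $f$, and $\|y^1\|\le C\|g\|$ by Lemma 1 and Assumption 2.

The feedback phase acts for at most $3r+3$ steps, and each step enlarges the support by at most $\rho+1$ hops. So, for a large constant $C_1$, both $y^0$ and this phase stay at distance less than $C_1r$ from $Z$.

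It follows that $y^0-y^1\in\ker D$ can be nonzero on $S_b$ only in the $\nu$ time slots starting at $t_1$. Let $\mathcal E$ consist of those $f$ for which it vanishes there too. This imposes at most $2\bar n\nu|S_b|$ linear equations. For $f\in\mathcal E$, define

$$Yf=\mathbf 1_{\mathcal N^b(Z)}(y^0-y^1).$$

Lemma A.2 gives $Yf\in\ker D$. Also $\|Yf-\Gamma_rf\|\le\|y^1\|\le Ce^{-cr}\|f\|$, and the support is as claimed. The same proof works on the axis $\mathbb Z$. ∎

### C.2 Part (a)

For bounded $\kappa$, take $\widehat\Phi=0$. Otherwise let $s=\lfloor\kappa/(\sigma+1)\rfloor$ and $r=\lfloor s/(2C_1)\rfloor\ge1$. Take a partition into sets $Z$ of diameter at most $\sigma s$ such that each node lies in at most $\sigma$ of the sets $\mathcal N^s(Z)$.

For each $Z$, averaging gives $b\in[C_1r,s-1]$ with $|S_b|\le4|\mathcal N^s(Z)|/s$. Split $[T]$ into $\lceil T/r\rceil$ intervals of length at most $r$, and define $\widehat\Phi$ by (8). It is admissible because $\sigma s+b\le\kappa$.

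Let $P=\sum P_{\mathcal E}$, which is an orthogonal projection. Then

$$\widehat\Phi=\Gamma_rP+\sum_{\text{boxes}}(Y-\Gamma_r)P_{\mathcal E}.$$

The summands have norm at most $Ce^{-cr}$ and orthogonal domains. Each site lies in the output support of at most $C$ of them. Hence $\|\widehat\Phi-\Gamma P\|\le Ce^{-cr}$, and in particular $\|\widehat\Phi\|\le C$.

For $T\ge r$,

$$\operatorname{rank}(I-P)\le C\,\frac Tr\sum_Z\frac{|\mathcal N^s(Z)|}s\le\frac{CNT}{\kappa^2}.$$

Therefore $\|\widehat\Phi-\Gamma\|_F^2\le CNT(\kappa^{-2}+e^{-cr})\le CNT\kappa^{-2}$. Apply (6). ∎

### C.3 Part (b)

Put $p=2\kappa+1$. Let $X$ be the set of nodes whose first two coordinates are multiples of $p$ and are smaller than $\ell-p$. Since $\ell\ge2p$, we have $|X|\ge N/(4p^2)$.

In Example 1, give each $i\in X$ a second input $v^i_t$, added to the right side of (4). Take $Q=R=I$. The assumptions hold with the stated constants, and $\|D\|\le4$.

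Consider a local trajectory and a node $j\in X$. If its ball misses $j$, then $v^j=0$. Otherwise, work in the plane through $j$ spanned by the first two coordinates. There the ball contains no other node of $X$. It also misses the face $i_1=\ell-1$ and the row $i_2=j_2+p$. The weighted row sums of Example 1 therefore satisfy

$$m_{t+1}(k)=\tfrac12m_t(k-1)+2^{j_1}v^j_t\,\mathbf 1\{k=j_2\},\qquad m_0=0.$$

So $0=m_{t+1+p}(j_2+p)=2^{j_1-p}v^j_t$ for $t<T-p$.

Apply Lemma A.3 with $\lambda=1$ to each $v^j$. This gives $\mathcal P(\kappa)\ge|X|/(256N)\ge c/\kappa^2$. ∎

### C.4 Part (c)

We may assume that $\kappa$ exceeds a large constant. Work on the axis $\mathbb Z$, with transfer functions on $|z|=1$. Put $r=\lfloor\kappa/C_1\rfloor$.

**Step 1: a short filter.** Fix a scalar forecast coordinate $a$ at node $j$. Apply Lemma 2 with $Z=\{j\}$ and $b=\kappa$. Since $|S_\kappa|\le2g$, the codimension is at most a constant $k\ge1$. With $I=\{0,\dots,k\}$, the space $\mathcal E$ therefore contains a unit forecast supported on coordinate $a$.

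This forecast is a polynomial $p_a$ of degree at most $k$ with unit coefficient norm. Its image $Y_a$ is a finitely supported local trajectory. The error sequence has length $O(r)$, so

$$\sup_{|z|=1}\|Y_a(z)-p_a(z)\Gamma_r(z)e_a\|\le C\sqrt r\,e^{-cr}\le\delta,$$

where $\delta=e^{-c'\kappa}$ for a small constant $c'>0$.

**Step 2: division.** Choose a Laurent polynomial $q_a$ with real coefficients that is uniformly within $\delta$ of $\overline{p_a}/(|p_a|^2+\delta)$. Let $\widehat\Phi_\infty$ have columns $q_aY_a$. It is admissible and has a finite impulse response. Moreover,

$$\widehat\Phi_\infty(z)=\Gamma_r(z)\operatorname{diag}(p_aq_a)+E(z).$$

The columns of $E(z)$ have norm at most $C\sqrt\delta$, and each node lies in the support of at most $C\kappa$ of them. Since $|p_aq_a|\le C$, we get $\|\widehat\Phi_\infty\|\le C+C\sqrt{\kappa\delta}\le C$. Also, $|1-p_aq_a|\le C\sqrt\delta$ wherever $|p_a|\ge\delta^{1/4}$.

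**Step 3: exceptional frequencies.** Let $z_l$ be the roots of $p_a$. Since $\max_{|z|=1}|p_a|\ge1$,

$$|p_a(z)|\ge\prod_l\frac{|z-z_l|}{1+|z_l|}.$$

So $|p_a(z)|<\delta^{1/4}$ forces $z$ to lie within $C\delta^{1/(4k)}$ of a root. These frequencies have measure at most $C\delta^{1/(4k)}$. Consequently,

$$\int_{|z|=1}\|\widehat\Phi_\infty-\Gamma_\infty\|_F^2\,|dz|\le CNe^{-c\kappa}.$$

Lemma A.4 gives $\|\widehat\Phi-\Gamma\|_F^2\le CN(Te^{-c\kappa}+h)$, with $h$ independent of $T$. Now (6) gives (9) for large $T$. ∎

## Appendix D: Proof of Theorem 5.3

### D.1 Part (a)

On the axis $\mathbb Z$, the operators $H$ and $F$ of Appendix A have symbols that are Laurent polynomial matrices of bounded size and degree. Let $q$ be the product of their determinants.

The operators and their inverses are bounded, so $c\le|q|\le C$ at every temporal frequency and every spatial frequency of the torus. By Cramer's rule, $q\Gamma_\infty$ is a Laurent polynomial matrix of bounded degree. For a small constant $\beta$, set

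$$\widehat\Phi_\infty=\big(1-(1-\beta|q|^2)^k\big)\Gamma_\infty=\beta\,\bar q\sum_{l<k}(1-\beta|q|^2)^l\,(q\Gamma_\infty).$$

The first expression shows that $D\widehat\Phi_\infty=0$ and $\|\widehat\Phi_\infty-\Gamma_\infty\|\le Ce^{-ck}$. The second shows that $\widehat\Phi_\infty$ has real coefficients and range at most $C_2k$ in space and time, for a constant $C_2$.

Take $k=\lfloor\kappa/C_2\rfloor$, and apply Lemma A.4 with $h=\kappa$. Since $\|w\|^2\le\bar nNTW^2$ and $\|w-\chi w\|^2\le C\kappa NW^2$, inequality (6) gives the claim. ∎

### D.2 Part (b)

Choose $h$ with $2^{h+1}\le\ell/2<2^{h+2}$. In a corner square of side $2^{h+1}$, draw the standard H-tree. That is, join the center to the centers of the four quadrants by an H, and recurse in each quadrant. The tree has $4^h\ge N/64$ leaves, all at the same tree distance from the root.

Continue from the root along a path to the opposite corner of the grid, using a second state coordinate on this path. Its end is more than $2\kappa$ hops from every leaf.

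Each leaf has dynamics $x_{t+1}=u_t+w_t$. Every other vertex of the tree and path receives one quarter of the sum of its predecessors' states, plus its disturbance. Take $Q=R=I$. Then $\|A\|\le\frac12$ and $\|D\|\le3$.

Without disturbances, the state at the end of the path is a fixed nonzero multiple of $\sum_{\text{leaves}}u^i_t$, delayed by a fixed time $\tau$. A ball of radius $\kappa$ that contains a leaf misses the end of the path. So every local trajectory has $\sum_{\text{leaves}}u^i_t=0$ for $t<T-\tau$.

Let $w_t$ equal a common random sign on all leaf states and zero elsewhere, independently over time. Apply Lemma A.3 with $a$ the normalized all-ones vector and $\lambda=4^h$. By (2),

$$\mathbb E[J-J^\star]\ge\frac{4^h(T-\tau)}{81}\ge cNT$$

for large $T$. Some realization of $w$ attains at least this value. ∎
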